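\documentclass[aps,prl,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\Tr{\operatorname{Tr}}
\def\supp{\operatorname{supp}}
\def\X{\mathcal{X}}
\def\Part{\mathcal{P}}

\begin{document}

\title{Which quantum memory cells can be read without leaking their contents?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A reader who probes a noisy memory cell also feeds its environment, from which
an eavesdropper may learn what is stored. Known bounds on private reading count
the probes, although a read-only memory can be probed again and again. In this
paper, we allow unlimited adaptive re-reading and determine exactly what can be
learned with vanishing leakage. We do so for every finite family of
finite-dimensional channels whose entire environment goes to a passive
eavesdropper. For each pair of letters, either the reader separates them with
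error and leakage $\varepsilon$ in $\mathrm{poly}(1/\varepsilon)$ probes, or a
finite operator inequality bounds the infidelity of his two states by a constant
times the leakage, however many probes he uses. The same criterion decides
whether the private reading capacity with re-reading equals the full storage
capacity. For deterministic codewords, we bound this capacity by the Shannon
capacity of a graph and give a cell for which it is exactly $\log_2\sqrt5$.
As an application, finitely many distinct lossy single-mode beamsplitters,
probed with at most one photon at a time, can be told apart with vanishing
leakage to an eavesdropper who collects every lost photon.
\end{abstract}

\maketitle

\textit{Introduction}---A digital memory stores each letter in the way a cell
responds to a probe, so that reading it amounts to identifying a quantum channel
\cite{Pir11,DW17}. Whatever part of the probe does not return to the reader, Bob,
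may reach an eavesdropper, Eve. B\"auml, Das, and Wilde introduced private
reading to describe this situation \cite{BDW18,DBW17}. They viewed a cell as a
bipartite interaction controlled by the stored letter, and bounded the private
rate per probe by its bidirectional max-relative entropy of entanglement.

In their model each cell is probed once. Nothing in a read-only memory enforces
this, and a bound per probe says nothing when the number of probes is unlimited.
Without Eve, re-reading makes the problem trivial, since distinct channels can
be distinguished with vanishing error. With Eve it does not, because she gains
from every probe too. This leads to a question that, to our knowledge, has not
been considered: \emph{which cells can be read, by any number of probes, while
the environment learns nothing about their contents?}

The closest previous results concern hiding the probes themselves.
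Interaction-free measurement \cite{EV93,KWHZK95} detects an opaque object without
any photon being absorbed. Hasen\"ohrl and Wolf characterized the pairs of
channels with a vacuum input that can be discriminated in this way \cite{HW20}.
Their criterion excludes two semitransparent objects, in agreement with
\cite{MM01}. Tahmasbi and Bloch studied non-adaptive covert sensing, in which
Eve's state must stay close to the one produced by an innocent input \cite{TB20}.
Privacy is a different requirement. Eve may see a great deal, provided that what
she sees does not depend on the letter.

In this paper, we answer the question for all finite-dimensional isometric
cells, with any finite number of letters and with no assumption of a vacuum
input. We find the finest partition of the alphabet that Bob can learn
privately, and a finite certificate that he can learn nothing more. In contrast
to the interaction-free setting, semitransparent objects can be read privately
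if they lose photons into the same mode. The criterion also decides when Bob
alone can turn the controlled interaction of \cite{BDW18} into a noiseless
coherent copy. We then apply it to the capacity of a memory with many cells.

Several of our tools are borrowed. The converses adapt the additive \cite{HLS07}
and multiplicative \cite{Spa08,LR13} adversary methods of query complexity. The
protocol uses the catalytic algorithm of Belovs and Yolcu \cite{BY23}, and it
hides probes at random positions as in covert sensing \cite{TB20} and convex
splitting \cite{ADJ17}. What makes these tools match is that any part of the
environment in which Bob can hide a probe is a part whose contents he can
recover coherently. Repeating this step, much as in facial reduction \cite{BW81},
ends in either a protocol or a certificate.

\textit{A Criterion for Private Reading}---An isometric wiretap memory cell is a
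finite family $\{U_x\}_{x\in\X}$ of isometries $U_x:B'\to B\otimes E$ between
finite-dimensional spaces. Bob knows the family, but not the stored letter $x$.
In each of $n$ steps he either probes the cell, with Eve receiving $E$, or stays
idle, which Eve notices. Formally, we adjoin a vector $|\emptyset\rangle$ to each
of $B'$, $B$, and $E$, and let
$|\emptyset\rangle\mapsto|\emptyset\rangle|\emptyset\rangle$. Between steps, Bob
applies arbitrary channels to a finite memory of any size. Let $\rho_x$ and
$\sigma_x$ be the final states of Bob and Eve. The \emph{leakage} is
\begin{equation}
\lambda:=\max_{x,y\in\X}\tfrac12\Vert\sigma_x-\sigma_y\Vert_1 .
\end{equation}
A partition $\Part$ of $\X$ is \emph{privately readable} if, for every
$\varepsilon>0$, some protocol has $\lambda\le\varepsilon$ and outputs the block
containing $x$ with error at most $\varepsilon$ for all $x$. The cell is
privately readable if the partition into single letters is.

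Let us describe the certificates. A \emph{frame} consists of a subspace
$F\subseteq E$ and unitaries $W_x$ on $F$. With $\Pi$ and $\Pi^\perp$ the
projectors onto $F$ and $F^\perp:=E\ominus F$, put
\begin{equation}
K_x:=W_x^\dagger\Pi\,U_x,\qquad L_x:=\Pi^\perp U_x .
\end{equation}
We call an output in $F^\perp$ a \emph{click}. Given a partition, write
$x\sim y$ for letters in the same block. Let $Q$ project onto the vectors in
$\mathbb{C}^{\X}$ whose entries sum to zero on every block. A \emph{seal} for the
partition consists of a frame, a Hermitian matrix $A$ with $A_{xy}=0$ unless
$x\sim y$, and Hermitian operators $Y_x$ on $F^\perp$, such that
\begin{gather}
A=QAQ\ge Q,\qquad \sum_x Y_x\le-\Pi^\perp,\label{eq:seal1}\\
\sum_{x,y}A_{xy}|x\rangle\langle y|\otimes(K_x^\dagger K_y-I)
\le\sum_x|x\rangle\langle x|\otimes L_x^\dagger Y_xL_x .\label{eq:seal2}
\end{gather}
The left side of \eqref{eq:seal2} measures Bob's progress in the absence of a
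click, and the right side is something that Eve can observe. For a fixed frame,
finding a seal is a semidefinite feasibility problem. Our main result is the
following.

\begin{theorem}\label{thm:main}
For every finite-dimensional isometric wiretap memory cell:

(a) If a partition has a seal and $x\sim y$, then every protocol, of any length,
satisfies
\begin{equation}\label{eq:tradeoff}
1-\Vert\sqrt{\rho_x}\sqrt{\rho_y}\Vert_1\le2\lambda\sum_z\Vert Y_z\Vert_\infty .
\end{equation}

(b) There is a partition $\Part_*$ that has a seal and is privately readable in
a number of steps polynomial in $1/\varepsilon$. The polynomial depends on the
cell.

Consequently, $\Part_*$ is both the finest privately readable partition and the
coarsest partition that has a seal.
\end{theorem}

The last assertion holds because, by \eqref{eq:tradeoff}, no privately readable
partition separates two letters in one block of a sealed partition. If the $U_x$
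have algebraic entries, the existence of a seal is a sentence about real
polynomial inequalities, so $\Part_*$ can be computed by the Tarski--Seidenberg
procedure \cite{BCR98}.

We begin with part (a). Purify Bob's operations, and let $\psi^x_t$ be the global
vector after $t$ steps when $U_x$ is replaced by $K_x$ in every probe. This is
the branch with no click so far, with each environment rotated by $W_x^\dagger$.
Set $\Phi_t:=\sum_{x,y}A_{xy}\langle\psi_t^x|\psi_t^y\rangle$. Then $\Phi_0=0$ by
\eqref{eq:seal1}, and neither idling nor Bob's isometries change $\Phi_t$. If
$\chi^x_t$ is the component that enters a probe at step $t$, then
\eqref{eq:seal2} gives
\begin{equation}
\Phi_t-\Phi_{t-1}\le\sum_x\langle\chi_t^x|L_x^\dagger Y_xL_x|\chi_t^x\rangle .
\end{equation}
Hence $\Phi_n\le\sum_x\Tr[Y_x\tau_x]$, where $\tau_x$ is the subnormalized state
of the first environment that clicks. Eve obtains $\tau_x$ from $\sigma_x$ by a
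fixed quantum operation, so $\Vert\tau_x-\tau_z\Vert_1\le2\lambda$. Replacing
every $\tau_x$ by one $\tau_z$ and using \eqref{eq:seal1}, we get
\begin{equation}\label{eq:phi}
\Phi_n+\Tr\tau_z\le2\lambda\sum_x\Vert Y_x\Vert_\infty
\quad\text{for all }z.
\end{equation}
For $x\sim y$, the inequality $A\ge Q$ implies
$\Phi_n\ge\frac12\Vert\psi_n^x-\psi_n^y\Vert^2$. Also
$\Vert\psi_n^x\Vert^2=1-\Tr\tau_x$, and $\rho_x$ dominates Bob's marginal of
$\psi^x_n$. By Uhlmann's theorem and monotonicity of the fidelity,
\begin{align}
\Vert\sqrt{\rho_x}\sqrt{\rho_y}\Vert_1
&\ge\operatorname{Re}\langle\psi_n^x|\psi_n^y\rangle\nonumber\\
&\ge1-\tfrac12(\Tr\tau_x+\Tr\tau_y)-\Phi_n .
\end{align}
Averaging \eqref{eq:phi} over $z\in\{x,y\}$ proves \eqref{eq:tradeoff}.

\textit{Construction of the Protocol}---To prove part (b), let $\Part_*$ be the
finest partition that is privately readable in $\mathrm{poly}(1/\varepsilon)$
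steps. It exists because running two protocols in succession reads the common
refinement of their partitions. We must show that it has a seal.

Call another cell $\{V_x\}$ \emph{available} if Bob can simulate it in the
following sense. For every $\varepsilon>0$, there are a protocol of
$\mathrm{poly}(1/\varepsilon)$ steps, with a quantum input and output, and a
channel $\mathcal{E}$ independent of $x$. For each $x$, the map from the input
to Bob's output and Eve's systems is $\varepsilon$-close in diamond norm to
$V_x$ followed by $\mathcal{E}$ on its environment. Simulations compose, by the
triangle inequality, and the number of steps stays polynomial. We use two
further facts.

(i) In a simulation, Bob's operations may depend on the block of $\Part_*$ that
contains $x$. He reads the block first, which only adds to Eve's systems a state
that is almost independent of $x$.

(ii) Suppose that some input to an available cell gives Eve a state independent
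of $x$. Then Bob's output state is constant on each block of $\Part_*$.
Otherwise $O(\log(1/\varepsilon))$ repetitions would let him read a finer
partition.

To a frame we associate the \emph{reduced cell}
\begin{equation}
\widehat U_x|\emptyset\rangle:=|\emptyset\rangle|\emptyset\rangle,\qquad
\widehat U_x\psi:=K_x\psi\otimes|\emptyset\rangle+L_x\psi
\quad(\psi\in B').
\end{equation}
Bob's output space is $\mathbb{C}|\emptyset\rangle\oplus(B\otimes F)\oplus B$,
and Eve's is $\mathbb{C}|\emptyset\rangle\oplus F^\perp$. Thus Bob knows whether
there was a click. If there was none, he receives the environment himself, and
Eve cannot tell the probe from idling. For $F=0$ this is the original cell,
which is available.

A \emph{source} for a frame is a family of unit vectors
\begin{equation}
\Omega_x=\alpha^x\otimes|\emptyset\rangle+\beta^x,\qquad\alpha^x\ne0,
\end{equation}
with the following properties. Bob's parts of the two terms lie in two fixed
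orthogonal subspaces. Eve's marginal of $\beta^x$ is supported in $F^\perp$ and
is independent of $x$; we call it the \emph{signal}. The source is available if
the reduced cell, extended by a new input $|\star\rangle\mapsto\Omega_x$, is
available. Here Bob's new outputs are orthogonal to the old ones, and Eve's
space is unchanged.

Finally, fix a partition and a frame. For vectors $\chi^x\in R\otimes B'$, with
$R$ a finite-dimensional reference, define
\begin{align}
\Gamma_{xy}&:=\langle\chi^x|K_x^\dagger K_y-I|\chi^y\rangle\quad(x\sim y),
\label{eq:gamma}\\
\tau_x&:=\Tr_{RB}\big[L_x|\chi^x\rangle\langle\chi^x|L_x^\dagger\big],
\end{align}
and $\Gamma_{xy}:=0$ otherwise. Note that $\Gamma_{xx}=-\Tr\tau_x$, and that one
can always take $\dim R=|\X|\dim B'$ by applying an isometry. The tuples
$(Q\Gamma Q,(\tau_x)_x)$ form a convex cone, as is seen by taking direct sums in
$R$. Let $\mathcal{C}$ be its closure. Call an element of $\mathcal{C}$
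\emph{balanced} if it has the form $(D,\tau,\dots,\tau)$ with $D\ge0$.

\begin{lemma}\label{lem:sep}
For any partition and frame, if the only balanced element of $\mathcal{C}$ is
zero, then the partition has a seal with this frame.
\end{lemma}

\textit{Proof.} We work in the real space of tuples whose first entry is a
block-diagonal Hermitian matrix $D=QDQ$. The tuples $(D,\tau,\dots,\tau)$ with
$D,\tau\ge0$ and $\Tr D+\Tr\tau=1$ form a compact convex set that is disjoint
from $\mathcal{C}$. Hence some functional
$\sum_{x,y}A_{xy}D_{xy}-\sum_x\Tr[Y_x\tau_x]$, with $A=QAQ$ block diagonal, is at
least one on that set and at most zero on $\mathcal{C}$. The first property is
\eqref{eq:seal1}, and the second is \eqref{eq:seal2}. \hfill$\square$

\begin{lemma}\label{lem:cat}
Take the partition $\Part_*$ and a frame whose reduced cell is available. If
$(D,\tau,\dots,\tau)$ is balanced, then $D=0$, and there is an available source
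whose signal is a positive multiple of $\tau$.
\end{lemma}

\textit{Proof.} Take a sequence of families $\chi$ whose tuples converge to
$(D,\tau,\dots,\tau)$. Choose positive numbers $\eta\to0$ along it such that
$\Lambda:=\Gamma+\eta I$ satisfies $Q\Lambda Q\ge0$. The matrix identities below
are understood within each block, and $J$ is the all-ones matrix.

Schoenberg's theorem states that if a Hermitian matrix $\Lambda$ is positive
semidefinite on the vectors of zero sum, then $[e^{u\Lambda_{xy}}]\ge0$ for all
$u\ge0$ \cite{BCR84}. So there are vectors $\mu^x$ with
$\langle\mu^x|\mu^y\rangle=\int_0^1e^{u\Lambda_{xy}}du$. Replace $\chi^x$ by
$\mu^x\otimes\chi^x$. This multiplies $\Gamma_{xy}$ by
$\langle\mu^x|\mu^y\rangle$ and $\tau_x$ by $\Vert\mu^x\Vert^2$. The new matrix
$\Gamma$ satisfies $J+\Delta+\Gamma=[e^{\Lambda_{xy}}]\ge0$, where $\Delta$ is
diagonal with entries $\eta\Vert\mu^x\Vert^2\to0$. Choose vectors
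$a^x\in\mathbb{C}^{\X}$ with
\begin{equation}\label{eq:gram}
\langle a^x|a^y\rangle=(J+\Delta+\Gamma)_{xy}\qquad(x\sim y).
\end{equation}
The vectors $a^x$ and $L_x\chi^x$ are bounded and lie in spaces of fixed
dimension, so along a subsequence they converge to some $\alpha^x$ and
$\beta^x$. With $s:=\Tr\tau$, these limits form a source with signal
$\tau\int_0^1e^{-us}du$. Taking the real part of $\Lambda_{xy}$ gives
\begin{equation}\label{eq:overlap}
|\langle\alpha^x|\alpha^y\rangle|=e^{-s-\langle d|D|d\rangle/2},
\qquad d:=|x\rangle-|y\rangle,
\end{equation}
for $x\sim y$, including $x=y$.

We now show that this source is available. For each $\delta>0$, we have found
$(\chi,a,\Delta)$ that satisfies \eqref{eq:gram}, with $0\le\Delta\le\delta I$,
$\Vert a^x-\alpha^x\Vert\le\delta$, and $\Vert L_x\chi^x-\beta^x\Vert\le\delta$.
These conditions are semialgebraic. A semialgebraic function of $\delta$ is
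bounded by a power of $1/\delta$ near zero \cite{BCR98}, so we may assume that
$\Vert\chi^x\Vert\le\mathrm{poly}(1/\delta)$.

Let $\xi^x:=|0\rangle+\sqrt{\Delta_{xx}}\,|x\rangle$, where $|0\rangle$ is
orthogonal to all $|x\rangle$. These vectors have Gram matrix $J+\Delta$.
Following \cite{BY23}, consider for $t=0,\dots,T$ the vectors
\begin{equation}
\phi_t^x:=\sqrt{1-\tfrac tT}\;\xi^x\oplus\sqrt{\tfrac tT}\;a^x
\oplus\tfrac1{\sqrt T}\,\chi^x .
\end{equation}
Suppose that Bob holds $\phi^x_{t-1}$. He probes the reduced cell with the third
summand and idles on the first two. The part with no click has its Gram matrix
changed by $\Gamma/T$, which by \eqref{eq:gram} makes it the Gram matrix of
$\phi_t^x$. An isometry depending only on the block therefore maps this part to
$\phi_t^x$, and Bob may apply it by (i). On the part with a click, which is
$L_x\chi^x/\sqrt T$, he writes $t$ into a clock register and idles from then on.

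Bob cannot prepare $\phi_0^x$, so he starts from $|0\rangle$ instead. All steps
are isometries, so the initial error does not grow. His final vector is within
$O(\sqrt\delta+\Vert\chi^x\Vert/\sqrt T)$ of $V\Omega_x$, where $V$ is the
isometry on the environment given by
\begin{align}
V|\emptyset\rangle&:=|0\rangle_{\rm clock}|\emptyset\rangle^{\otimes T},\nonumber\\
V|e\rangle&:=\frac1{\sqrt T}\sum_{t=1}^T|t\rangle_{\rm clock}
|\emptyset\rangle^{\otimes(t-1)}|e\rangle|\emptyset\rangle^{\otimes(T-t)}
\end{align}
for $e\in F^\perp$.

This is what Bob does on input $\star$. On any other input, he prepares the
clock in a uniform superposition, feeds the input to the reduced cell at time
$t$, and idles at the other times. If there is no click, he resets the clock to
$|0\rangle$. This implements $V\widehat U_x$ exactly. He runs the two procedures
coherently, controlled on the input, and discards the clock. Since the same $V$
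occurs in both, the source is available, with $\mathcal{E}$ equal to $V$ followed
by the trace over the clock.

By (ii), Bob's marginal of $\Omega_x$ is constant on blocks, so $\alpha^x$ and
$\alpha^y$ differ by a phase when $x\sim y$. By \eqref{eq:overlap},
$\langle d|D|d\rangle=0$ for all such pairs. The vectors $d$ span the range of
$Q$ and $D\ge0$, so $D=0$. \hfill$\square$

The next lemma shows that Bob can take over every part of the environment that a
source fills with noise.

\begin{lemma}\label{lem:abs}
If a source with signal $\tau$ is available for a frame $(F,W_x)$, then the
reduced cell of a frame $(F\oplus\supp\tau,\,W_x\oplus W_x')$ is available. If
$\Omega_x$ does not depend on $x$, one can take $W'_x=I$.
\end{lemma}

\textit{Proof.} Eve's marginal of the source is
$\omega=(1-\Tr\tau)|\emptyset\rangle\langle\emptyset|+\tau$. Let
$F_1:=\supp\omega$ and $F_2:=F^\perp\ominus\supp\tau$, and fix a purification
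$\Omega$ of $\omega$. By (ii), the vectors $\Omega_x$ in one block differ by
unitaries on $F_1$, and these preserve $\omega$. Projecting onto Bob's subspace
that contains the $\alpha^x$ shows that they fix $|\emptyset\rangle$ up to a
phase. After an isometry of Bob's that depends on the block, we therefore have
\begin{equation}
\Omega_x=e^{i\theta_x}w_x\Omega,\quad w_x\omega w_x^\dagger=\omega,\quad
w_x|\emptyset\rangle=|\emptyset\rangle .
\end{equation}
We extend $w_x$ by the identity on $F_2$.

Bob uses the extended cell $N$ times. He prepares an index $j\in\{1,\dots,N\}$ in
a uniform superposition, feeds his actual input into use $j$, and feeds $\star$
into the others. He then moves his output from use $j$ to a fixed register and
leaves a blank in its place. Up to the global phase $e^{i(N-1)\theta_x}$, the
result is $w_x^{\otimes N}Cw_x^\dagger\widehat U_x$. Here $C$ acts on the
environment of $\widehat U_x$ as
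\begin{equation}
C|e\rangle:=\frac1{\sqrt N}\sum_j|j\rangle\otimes\Omega^{\otimes(j-1)}\otimes
|{\rm blank}\rangle|e\rangle\otimes\Omega^{\otimes(N-j)} .
\end{equation}
The map from the input of $C$ to Eve's systems is
\begin{equation}
\mathcal{T}(|e\rangle\langle f|)=\frac1N\sum_j\omega^{\otimes(j-1)}\otimes
|e\rangle\langle f|\otimes\omega^{\otimes(N-j)} .
\end{equation}
For $f\in F_1$ this equals $\overline O\,\omega^{\otimes N}$, where $\overline O$
is the average over the $N$ sites of $|e\rangle\langle f|\omega^{-1}$. In the
state $\omega^{\otimes N}$, the terms of this average are independent, with mean
$\langle f|e\rangle$. The Cauchy--Schwarz inequality gives
\begin{align}
&\Vert\mathcal{T}(|e\rangle\langle f|)-\langle f|e\rangle\,\omega^{\otimes N}\Vert_1
\nonumber\\
&\quad\le\Vert(\overline O-\langle f|e\rangle)\sqrt\omega^{\,\otimes N}\Vert_2
=O(N^{-1/2}).\label{eq:split}
\end{align}
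By taking adjoints, the same bound holds for $e\in F_1$.

Let $S$ be the isometry that hands $F_1$ to Bob:
$S|e\rangle:=|e\rangle|\emptyset\rangle$ for $e\in F_1$, and
$S|e\rangle:=|{\rm click}\rangle|e\rangle$ for $e\in F_2$. With $\Pi_2$ the
projector onto $F_2$, define the channel
\begin{equation}
\mathcal{E}(\xi):=\langle\emptyset|\xi|\emptyset\rangle\,\omega^{\otimes N}
+\mathcal{T}(\Pi_2\xi\Pi_2).
\end{equation}
By \eqref{eq:split}, $\mathcal{T}$ is within $O(N^{-1/2})$ in diamond norm of
Eve's part of $\mathcal{E}\circ S$. Channels that are $\delta$-close in diamond
norm have Stinespring isometries that are $\sqrt\delta$-close \cite{KSW08}. Hence
a channel on Bob's side, independent of $x$, turns $C$ into
$\mathcal{E}\circ S$ up to an error $O(N^{-1/4})$.

This channel commutes with $w_x^{\otimes N}$, which acts on Eve's side and leaves
every output of $\mathcal{E}$ invariant. Bob has thus simulated
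$Sw_x^\dagger\widehat U_x$. Up to a relabelling of his outputs, this is the
reduced cell of the enlarged frame, with $W'_x$ the restriction of $w_x$ to
$\supp\tau$. \hfill$\square$

We can now finish the proof of Theorem~\ref{thm:main}. Among the frames whose
reduced cell is available, choose one with $\dim F$ maximal. Let
$(D,\tau,\dots,\tau)$ be balanced. Lemma~\ref{lem:cat} gives $D=0$. If
$\tau\ne0$, Lemmas~\ref{lem:cat} and \ref{lem:abs} would enlarge $F$, so
$\tau=0$. By Lemma~\ref{lem:sep}, $\Part_*$ has a seal.

\textit{Lossy Optics and Noiseless Gates}---The lemmas give a practical test.
Suppose that some input, possibly entangled with a reference, produces a joint
output independent of $x$. Let $F$ be the support of Eve's marginal of this
output, and let $W_x=I$. A superposition of that input and idling gives an
available source for the zero frame, so by Lemma~\ref{lem:abs} the reduced cell
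of $(F,I)$ is available. Evaluate \eqref{eq:gamma} for all pairs $x,y$. Then the
cell is privately readable whenever some family $\chi$ satisfies
\begin{equation}\label{eq:test}
\begin{gathered}
\tau_x\text{ is independent of }x,\\
\Gamma>0\text{ on the vectors of zero sum}.
\end{gathered}
\end{equation}
Indeed, for $\Part_*$ this family gives a balanced element with $D>0$ on the
range of $Q$, and Lemma~\ref{lem:cat} forces $Q=0$.

As an example, consider beamsplitters with distinct complex amplitudes $t_x$,
where $|t_x|<1$, probed with at most one photon:
\begin{align}
U_x|0\rangle&=|0\rangle|0\rangle,\nonumber\\
U_x|1\rangle&=t_x|1\rangle|0\rangle+\sqrt{1-|t_x|^2}\,|0\rangle|e_x\rangle .
\label{eq:bs}
\end{align}
The unit vector $e_x\perp|0\rangle$ is the mode of the lost photon. \emph{This
cell is privately readable if and only if all $e_x$ agree up to phases.}

Suppose first that they agree, and take $F=\mathbb{C}|0\rangle$. The matrix with
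entries $1/(1-\bar t_xt_y)=\sum_{k\ge0}\bar t_x^{\,k}t_y^k$ is positive definite,
by the Vandermonde determinant. So for small $g>0$ there are
$\chi^x\in R\otimes|1\rangle$ with
\begin{equation}
\langle\chi^x|\chi^y\rangle=\frac{1+g(1-\delta_{xy})}{1-\bar t_xt_y}.
\end{equation}
Then $\tau_x=|e_x\rangle\langle e_x|$ and $\Gamma=gI-(1+g)J$, so \eqref{eq:test}
holds.

Conversely, suppose that $e_x$ and $e_y$ are not parallel, and restrict the cell
to these two letters, taken as one block. Vacuum components of $\chi$ contribute
nothing to $\Gamma$ or $\tau$, and the other components are bounded in terms of
$\tau_x$ and $\tau_y$. Every element of $\mathcal{C}$ is therefore attained by
some $\chi$. Now $\tau_x=\tau_y$ forces the one-photon components to vanish, so
Lemma~\ref{lem:sep} gives a seal.

Thus Eve learns arbitrarily little even if she collects almost all of the light.
When the moduli $|t_x|$ differ, the reason is easy to see. Bob can launch a
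photon at a secret random time and recirculate it until it is lost. He learns
its lifetime, while Eve sees only the sum of the lifetime and the launch time.

There is also a coherent form of Theorem~\ref{thm:main}. As in \cite{BDW18}, let
Alice hold the letter in a quantum register, so that a probe is the controlled
isometry $\sum_x|x\rangle\langle x|\otimes U_x$ with $E$ discarded. \emph{With
Alice passive, Bob can approximate the noiseless copy
$|x\rangle\mapsto|x\rangle|x\rangle$ arbitrarily well in diamond norm if and only
if the cell is privately readable.} For one direction, a purified reading
protocol produces vectors close to $|x\rangle\otimes\varphi_x$, where Eve's
marginals of the $\varphi_x$ nearly coincide. By Uhlmann's theorem, Bob can use
his copy of $x$ to rotate all $\varphi_x$ close to one common vector. For the
other direction, a channel close to an isometry has a nearly constant complement
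\cite{KSW08}. In particular, \eqref{eq:bs} with a common loss mode yields a
deterministic entangling operation of arbitrarily high fidelity, however large
the loss, provided that Bob's own operations are ideal. Earlier schemes based on
interaction-free measurement \cite{GWM02} work by avoiding absorption.

\textit{Bounds on Private Reading Capacities}---Now let Alice encode a uniform
message $\mathsf M$ into the letters $X^\ell$ of $\ell$ cells. In each step Bob
probes a cell of his choice or idles, and Eve sees the choice. Equivalently, he
probes the direct sum $\bigoplus_iU_{x_i}$, whose summands have orthogonal
inputs, outputs, and environments. The number of steps is finite but
unrestricted. A rate per cell is achievable if, as $\ell\to\infty$, Bob's error
probability and $\Vert\rho_{\mathsf ME}-\rho_{\mathsf M}\otimes\rho_E\Vert_1$
both vanish. We write $P_{\rm re}$ for the capacity when Alice may randomize her
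encoding, and $P_{\rm re}^{\det}$ when each message has one codeword, as in the
definition of \cite{BDW18}. Logarithms are binary.

A privately readable cell has $P_{\rm re}^{\det}=P_{\rm re}=\log|\X|$, because
Bob can read each cell with $\varepsilon=\ell^{-2}$. For instance, the erasure
cell of \cite{BDW18} with $p<1$ reaches $2\log d$, as compared with at most
$2(1-p)\log d$ for a single probe per cell. This is because a maximally entangled
probe gives Bob distinct states and Eve a fixed one. Our second result says that
coding across cells never lets any other cell reach the full rate.

\begin{theorem}\label{thm:full}
A finite-dimensional isometric wiretap memory cell has $P_{\rm re}=\log|\X|$ if
and only if it is privately readable.
\end{theorem}

\textit{Proof.} Suppose that $\Part_*$ has a block with at least two letters,
and fix a seal. Increasing one $Y_x$ preserves \eqref{eq:seal2}, so we may assume
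$\sum_xY_x=-\Pi^\perp$. Choose an informationally complete measurement $\{O_z\}$
on $F^\perp$, and expand $Y_x=\sum_zy_x(z)O_z$ with real coefficients that
satisfy $\sum_xy_x(z)=-1$. Put
\begin{equation}
f(x,z):=1-\gamma y_x(z),\quad
f(x,\emptyset):=\frac1{\langle x|(I+\gamma A)^{-1}|x\rangle}.
\end{equation}
Fix $\gamma>0$ so small that $f>0$ and
\begin{equation}\label{eq:fpos}
\sum_x\log f(x,z)>0\quad\text{for all }z,\text{ including }\emptyset .
\end{equation}
For $z\ne\emptyset$ the sum is $\gamma/\ln2+O(\gamma^2)$. For $z=\emptyset$ it is
positive because $A\ge0$ and $A\ne0$.

Let $Z_i$ be the outcome of $\{O_z\}$ on the first click of cell $i$, or
$\emptyset$ if that cell never clicks. Eve can measure $Z^\ell$. We claim that
any protocol that outputs a guess $\hat X^\ell$ satisfies
\begin{equation}\label{eq:mult}
\sum_{x^\ell,z^\ell}\Pr[\hat X^\ell=x^\ell,Z^\ell=z^\ell\,|\,x^\ell]
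\prod_if(x_i,z_i)\le|\X|^\ell .
\end{equation}
To see this, run the protocol with each letter held in a register $X_i$ in a
uniform superposition. Keep a classical record $Z_i$, initially $\emptyset$.
While $Z_i=\emptyset$, a probe of cell $i$ applies $K_x$, or applies
$\sqrt{O_z}L_x$ and sets $Z_i=z$. Afterwards it applies $U_x$. The rotations
$W_x^\dagger$ act on discarded systems, so they do not affect the probabilities
in \eqref{eq:mult}. Consider the positive operators
\begin{equation}
\Xi_i:=(I+\gamma A)\otimes|\emptyset\rangle\langle\emptyset|
+\sum_{x,\,z\ne\emptyset}f(x,z)|x,z\rangle\langle x,z|
\end{equation}
on $X_iZ_i$. In the Heisenberg picture, a probe of cell $i$ with $Z_i=\emptyset$
changes $\Xi_i$ by $\gamma$ times the left side of \eqref{eq:seal2} minus its
right side. This change is negative semidefinite. All other operations leave
$\Xi_i$ unchanged. Hence the expectation of $\bigotimes_i\Xi_i$, which starts at
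one, never increases.

For any letter $\hat x$, the Cauchy--Schwarz inequality gives
$\Xi_i\ge\sum_zf(\hat x,z)|\hat x,z\rangle\langle\hat x,z|$, where the sum
includes $z=\emptyset$. Taking the tensor product of these inequalities, for
each value of Bob's guess, proves \eqref{eq:mult}.

Now take a sequence of codes of rate $R$. Let Bob turn his estimate
$\hat{\mathsf M}$ into a guess by sampling from $p(x^\ell|\hat{\mathsf M})$. In
terms of the distribution generated by the code, \eqref{eq:mult} implies
\begin{equation}
\mathbb{E}\bigg[\frac{p(X^\ell|\hat{\mathsf M})}{p(X^\ell)}
\prod_if(X_i,Z_i)\bigg]\le|\X|^\ell .
\end{equation}
Let $(X,Z)$ be the pair at a uniformly random position. Jensen's inequality, data
processing, and Fano's inequality give
\begin{equation}
\ell R-o(\ell)\le I(X^\ell;\hat{\mathsf M})
\le\ell\big(\log|\X|-\mathbb{E}\log f(X,Z)\big).
\end{equation}
Secrecy gives $H(\mathsf M|Z^\ell)\ge\ell R-o(\ell)$, and reliability gives
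$H(\mathsf M|X^\ell)=o(\ell)$. Therefore
$\ell R-o(\ell)\le H(X^\ell|Z^\ell)\le\ell H(X|Z)$. We obtain the single-letter
bound
\begin{equation}
P_{\rm re}\le\max_{p_{XZ}}\min\big\{H(X|Z),\ \log|\X|-\mathbb{E}\log f(X,Z)\big\}.
\end{equation}
The first entry equals $\log|\X|$ only if $X$ is uniform and independent of $Z$.
In that case the second entry is smaller, by \eqref{eq:fpos}. Since the maximum
is attained, it is less than $\log|\X|$. \hfill$\square$

For deterministic codewords we can say more. Join distinct letters $x,y$ by an
edge if the two-letter cell $\{U_x,U_y\}$ is not privately readable, and call
the result the \emph{graph of the cell}. Write $\alpha(G^k)$ for the independence
number of the $k$th strong power of a graph $G$, and
$\Theta(G):=\sup_k\alpha(G^k)^{1/k}$ for its Shannon capacity \cite{Sha56}.

\begin{theorem}\label{thm:graph}
A finite-dimensional isometric wiretap memory cell with graph $G$ satisfies
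$P_{\rm re}^{\det}\le\log\Theta(G)$. Conversely, for every finite graph $G$ and
every $k$, some cell with graph $G$ has
$P_{\rm re}^{\det}\ge\frac1k\log\alpha(G^k)$.
\end{theorem}

In particular, a binary cell has $P_{\rm re}^{\det}\in\{0,1\}$. The pentagon has
$\alpha(G^2)=5$ and $\Theta(G)=\sqrt5$ \cite{Lov79}, so some five-letter cell has
$P_{\rm re}^{\det}=\log\sqrt5$. The upper bound also applies when each cell is
probed only once, as long as the codewords are deterministic. For example, it
shows that this capacity vanishes for a binary cell \eqref{eq:bs} with
nonparallel loss modes.

\textit{Proof.} By Theorem~\ref{thm:main}, each edge has a seal for its one-block
partition. For two letters, $A$ is a multiple of $Q$. Multiplying $A$ and the
$Y_x$ by a number at least one preserves a seal, so we may use the same $A$ for
all edges. A pair of equal letters has a seal with this $A$ too, namely $F=E$ and
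$W_x=I$.

Let $u,v$ be words whose letters are equal or adjacent at every position. The
direct sum of the corresponding seals is a seal for the two-letter cell
$\{\bigoplus_iU_{u_i},\bigoplus_iU_{v_i}\}$. The norms of its operators $Y$ are
bounded independently of $\ell$. Thus \eqref{eq:tradeoff} holds for $u,v$ with a
constant that depends only on the original cell.

After discarding half of the messages, the error and the pairwise leakage of a
good code vanish uniformly over the remaining ones. For large $\ell$, no two of
their codewords can then be related as above. They form an independent set in
$G^\ell$, which proves the upper bound.

For the converse, let $\X$ be the vertex set and $0<r<1$. Define
\begin{align}
U_x|0\rangle&=|0\rangle|0\rangle,\qquad
U_x|z\rangle=|z\rangle|x\rangle\quad(z\in\X,\ z\ne x),\nonumber\\
U_x|x\rangle&=\sqrt{1-r}\,|\kappa_x\rangle|0\rangle+\sqrt r\,|*\rangle|*\rangle .
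\end{align}
Here $|0\rangle$, $|*\rangle$, and the letters are orthonormal. The unit vectors
$\kappa_x$ are orthogonal to all of them. For $x\neq y$, the overlap
$\langle\kappa_x|\kappa_y\rangle$ is zero on edges and $1/|\X|$ otherwise. Such
vectors exist by diagonal dominance. We use the frame $F=\mathbb{C}|0\rangle$,
$W_x=I$.

First restrict to an edge $\{x,y\}$. As for \eqref{eq:bs}, vacuum components can
be dropped, and every element of $\mathcal{C}$ is attained because
$\Tr\tau_x\ge r\Vert\chi^x\Vert^2$. The condition $\tau_x=\tau_y=\tau$ forces
$\chi^x\in R\otimes|x\rangle$ and $\chi^y\in R\otimes|y\rangle$. Then
$\Gamma=-(\Tr\tau)I$, so only zero is balanced, and the edge has a seal.

Next, let $\mathcal{S}$ be an independent set in $G^k$, and consider the cell
$\{\bigoplus_iU_{u_i}\}_{u\in\mathcal{S}}$, with $F$ spanned by its $k$ vacuum
outputs. For $u\ne v$ in $\mathcal{S}$, let $n_{uv}\ge1$ count the positions with
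distinct nonadjacent letters. By diagonal dominance, there are unit vectors
$\mu^u$ with $\langle\mu^u|\mu^v\rangle=-1/(|\mathcal{S}|n_{uv})$. Put
$\chi^u:=\mu^u\otimes\bigoplus_i|u_i\rangle$. Then
$\tau_u=r\bigoplus_i|*\rangle\langle*|$ for all $u$, and
\begin{equation}
\lim_{r\to0}\Gamma=\frac{I-J}{|\mathcal{S}||\X|}.
\end{equation}
So \eqref{eq:test} holds for small $r$, and $\mathcal{S}$ is privately readable.
Applied with $k=1$ to each nonadjacent pair, this shows that the graph of the
cell is $G$ for small $r$. Applied to a largest $\mathcal{S}$, and repeated over
groups of $k$ cells, it gives the stated rate. \hfill$\square$

\textit{Summary and Outlook}---We have determined what a reader can learn from a
finite-dimensional isometric memory cell, by unlimited probing, while its
environment learns nothing. The answer is a partition of the alphabet, which is
reached by a protocol of polynomial length and certified optimal by a seal. The
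same criterion decides whether the full storage capacity can be used privately,
and whether the reader can obtain a noiseless coherent copy. For deterministic
codewords, it leads to a bound by the Shannon capacity of a graph, which is
attained for the pentagon.

Our protocols remain private if Eve holds only part of the environment, but the
converses use all of it, and we do not have a criterion for that case. It also
remains to find the optimal dependence of the number of probes on $\varepsilon$,
and the value of $P_{\rm re}$ for cells that are not privately readable.

\end{document}
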